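# THE EXACT CONSISTENCY THRESHOLD FOR STOCHASTIC APPROXIMATION WITH DOMINATED INTEGRABLE ERRORS

Claude

*Autonomous unpublished manuscript*

We consider the search for the point at which regression functions $m_n$ on the line change sign. The $m_n$ grow at most linearly, and away from the root they are eventually of size at least $c_n$. The errors, whose laws may vary with time and place, are stochastically dominated by an integrable variable $X\ge1$. Some sequential procedure is consistent for all such models if and only if $\sum I(c_n)=\infty$, where
$$I(u)=\min\{Eg(X)^2:0\le g\le1,\ EXg(X)\ge u\}.$$
In that case the Robbins–Monro process with suitable deterministic gains converges almost surely once $c_n$ is increased by any factor $\lambda>1$. An example shows that $\lambda=1$ can fail. We deduce that the $L\log L$ condition of Goodsell and Hanson for the gains $1/n$ cannot be weakened by changing the procedure.

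## 1. Introduction

At time $n$ an experimenter chooses a level $x_n$ and observes a variable $y_n$ with mean $m_n(x_n)$. The functions $m_n$ are unknown, and the aim is to locate the point $\theta$ at which they change sign. The method of Robbins and Monro [13] is the recursion
$$x_{n+1}=x_n-a_ny_n. \tag{1}$$

Goodsell and Hanson [5] proved that (1) converges almost surely when the errors have an integrable tail bound. They needed one of two further hypotheses: either the tail bound is in $L\log L$, or $|m_n|$ exceeds the bias of the truncated errors by a fixed factor. The strong law of large numbers needs nothing of the kind. One might therefore blame these hypotheses on the linearity of (1), and hope to remove them by clipping the observations or by choosing the levels more cleverly.

We show that this cannot be done. For each integrable tail bound equal to one on $[0,1]$, we determine exactly how fast the $m_n$ may fade before every procedure fails. A clipped recursion reaches this limit. The recursion (1), with suitable gains, comes within any factor $\lambda>1$ of it.

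The model and the results are stated in Section 2. Section 3 gives examples and relates the results to earlier work. Section 4 has the proofs. In Section 5 we show that the factor $\lambda$ is sometimes needed, and examine some of the other hypotheses.

## 2. The model and the results

Fix a random variable $X\ge1$ with $\mu=EX<\infty$, and put $F(t)=P\{X\ge t\}$. The letter $C$ denotes constants which may change from line to line, and $\operatorname{sgn}0=1$. Fix also a Borel scale function with $1\le\sigma(x)\le C(1+|x|)$. The main cases are $\sigma\equiv1$ and $\sigma(x)=1+|x|$.

A *procedure* chooses $x_n$ as a measurable function of $y_1,\dots,y_{n-1}$ and an auxiliary random variable $U$. We write $\mathcal F_n$ for this history. After seeing $y_n$ the procedure announces an estimate $\hat\theta_n$. For a recursion such as (1), $x_1$ is any constant and $\hat\theta_n=x_{n+1}$.

A *model* is a sequence of Markov kernels $H_n(\cdot\mid x)$ with means $m_n(x)$. Given $\mathcal F_n$, the observation $y_n$ has law $H_n(\cdot\mid x_n)$. We put $\xi_n=y_n-m_n(x_n)$. For a positive sequence $c=(c_n)$, let $\mathcal M(c)$ be the class of models such that
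$$P\{|\xi_n|\ge t\sigma(x)\mid x_n=x\}\le F(t)\quad\text{for all }n,x,t, \tag{2}$$
$$|m_n(x)|\le C(1+|x|)\quad\text{for all }n,x, \tag{3}$$
and such that, for some $\theta$ and every $\delta>0$, there is an $N$ with
$$\operatorname{sgn}(x-\theta)\,m_n(x)\ge c_n\sigma(x)\quad\text{for }n\ge N,\ |x-\theta|\ge\delta. \tag{4}$$

A procedure is *weakly* (*strongly*) *consistent* on a class if $\hat\theta_n\to\theta$ in probability (almost surely) for each model in the class. It may use $F$, $\sigma$ and $c$. We always assume $0<c_n\le1/5$. When $c_n\to0$ this affects only finitely many terms, and so does not change $\mathcal M(c)$.

For $0<u\le\mu$ define
$$I(u)=\min\{Eg(X)^2:\ 0\le g\le1,\ EXg(X)\ge u\}. \tag{5}$$
This is computed from the functions
$$v(a)=E\min(a^2X^2,1),\qquad r(a)=E(aX-1)^+,\qquad s(a)=E[X\min(aX,1)], \tag{6}$$
which satisfy $as(a)=v(a)+r(a)$. Indeed $I(s(a))=v(a)$ by Lemma 1. The function $s$ is continuous and concave, $s(0)=0$, and $s(a)\ge a$ for $a\le1$. Hence the equation $s(A)=c_n$ has a least solution $A_n$, and $0<A_n\le c_n$.

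**THEOREM 1.** *Suppose $\sum I(c_n)<\infty$. To every sequence $m=(m_n)$ of Borel functions with $|m_n|\le c_n\sigma$ one can attach a model with these means, satisfying (2), in such a way that the following holds. For every procedure, the laws of $(U,y_1,y_2,\dots)$ under these models are mutually absolutely continuous.*

**REMARK.** The choice $m_n(x)=c_n\sigma(x)\operatorname{sgn}(x-\theta)$ gives one model in $\mathcal M(c)$ for each real $\theta$. Equivalent measures have the same limits in probability, so a given procedure has $\hat\theta_n\to\theta$ in probability for at most one $\theta$. The events $\{\hat\theta_n\to\theta\}$ are disjoint, so also $P_\theta\{\hat\theta_n\to\theta\}=0$ for all but countably many $\theta$.

**THEOREM 2.** *Suppose $\sum I(c_n)=\infty$. Let $\varphi(z)=\max(-2,\min(z,2))$ and $\gamma_n=(1+\sum_{k\le n}I(c_k))^{-1}$. Then*
$$x_{n+1}=x_n-\gamma_n\,\varphi\big(A_ny_n/\sigma(x_n)\big) \tag{7}$$
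*is strongly consistent on $\mathcal M(c)$.*

**COROLLARY 1.** *A weakly consistent procedure on $\mathcal M(c)$ exists if and only if a strongly consistent one does, and this happens if and only if $\sum I(c_n)=\infty$.*

The next theorem says that the clipping in (7) gains very little.

**THEOREM 3.** *Suppose $\sum I(c_n)=\infty$.*

(a) *There are constants $a_n>0$, depending only on $F$ and $c$, such that (1) is strongly consistent on $\mathcal M(\lambda c)$ for every $\lambda>1$.*

(b) *Suppose also that, for some constant $B$,*
$$v(a)/a\le B\,v(b)/b\quad\text{whenever }0<a\le b\le1. \tag{8}$$
*Then the $a_n$ can be chosen so that (1) is strongly consistent on $\mathcal M(c)$.*

Theorem 4 in Section 5 shows that (b) is false without (8).

Finally we take up the hypotheses of [5], in which the gains are prescribed. Let $\mathcal G(a)$ be the class of models which, for some $\theta$, satisfy (2) with $\sigma(x)=1+|x-\theta|$, satisfy (3), and satisfy

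(9a) for each $\delta>0$ there is an $N$ such that $(x-\theta)m_n(x)\ge0$ for $n\ge N$ and $|x-\theta|\ge\delta$;

(9b) $\sum_n a_n\inf_{x\in J}\operatorname{sgn}(x-\theta)m_n(x)=\infty$ for each compact interval $J$ not containing $\theta$.

**COROLLARY 2.** *For a bounded positive sequence $(a_n)$ the following are equivalent:*

(i) $\sum_n E\min(a_n^2X^2,a_nX)<\infty$;

(ii) *the recursion (1) is strongly consistent on $\mathcal G(a)$;*

(iii) *some procedure is weakly consistent on $\mathcal G(a)$.*

*For $a_n=1/n$, each is equivalent to $EX\log X<\infty$.*

## 3. Examples and comparison with earlier work

Integration by parts gives
$$v(1/T)=\frac2{T^2}\int_0^TtF(t)\,dt,\qquad r(1/T)=\frac1T\int_T^\infty F(t)\,dt. \tag{10}$$
Condition (8) holds if $EX^2<\infty$, since then $v(a)\asymp a^2$. It also holds if $tF(t)$ is eventually nonincreasing. To see this, replace $tF(t)$ by a large constant on an initial interval. The new function is nonincreasing, and its averages over $[0,T]$, $T\ge1$, differ from the old ones by a bounded factor. Thus (1) attains the exact threshold in all the examples that follow.

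If $EX^2<\infty$ the criterion is $\sum c_n^2=\infty$. If $F(t)=t^{-p}$ for $t\ge1$, with $1<p<2$, it is $\sum c_n^{p/(p-1)}=\infty$. In these cases a constant factor in $c_n$ is irrelevant.

Near $p=1$ this changes. Let $F(t)=\beta t^{-1}(\log t)^{-1-\beta}$ for large $t$, where $\beta>0$. By (10),
$$v(1/T)\sim\frac{2\beta}{T(\log T)^{1+\beta}},\qquad s(1/T)=(\log T-2+o(1))^{-\beta}.$$
Therefore
$$I(u)\sim2\beta e^{-2}u^{1+1/\beta}\exp(-u^{-1/\beta})\qquad(u\to0). \tag{11}$$
If $c_n=\lambda(\log n)^{-\beta}$ for large $n$, the root can be found exactly when $\lambda>1$. If $\beta=1$ and $c_n=1/(\log n-b\log\log n)$ for large $n$, it can be found exactly when $b\ge1$.

Almost sure convergence of (1) is due to Blum [1]. Burkholder [2] let the regression function depend on $n$. This covers the Kiefer–Wolfowitz process [8], in which the signal fades with the span of the finite difference. Moments of order $p>1$ are treated by Krasulina [9] and, in several dimensions, by Nguyen, Nguyen, Nguyen and Maguluri [11]. Li [10] gives a necessary and sufficient condition on the errors for convergence with a fixed regression function.

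The negative results in [10] and [11] concern the recursion with given gains. So does the example sketched in Section 5 of [5], for one tail outside $L\log L$. Theorem 1 applies to all procedures. In Corollary 2, the implication from (i) to (ii) is essentially the argument of [5] when $\#\{n:a_n\ge a\}\le C/a$. The new point is that (iii) implies (i).

Theorem 3 also reaches models which [5] does not. For $\beta>1$ and $c_n=2(\log n)^{-\beta}$ in (11), all gains obeying the counting condition just mentioned have $\sum a_nc_n<\infty$.

Theorem 1 is in the tradition of Kakutani [7] and Shepp [15], and the pairing of least favorable laws with a clipped statistic goes back to Huber [6]. Yu, Banerjee and Ritov [16] give minimax rates for sequential root finding with a fixed regression function. For estimating a mean from an i.i.d. sample, lower bounds under $p$th moments are in [4]. Van Parys and Zwart [12] obtain sharp exponents for moment classes, including slowly growing ones, by convex duality and Hellinger bounds.

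The closest lower bound that we know is that of Dang, Lee, Song and Valiant [3]. They treat an arbitrary integrable law and determine the indistinguishable shift of its mean up to a constant factor. We borrow their device of tilting a law by a clipped linear function. By (11), however, a bound which loses a constant factor in the shift cannot decide consistency. The construction below loses nothing in the shift and keeps the centered errors under the same $F$. To our knowledge the exact criterion, its near attainment by the unclipped recursion, and the example of Theorem 4 are new.

## 4. Proofs

Two lemmas on the functions (6) and on divergent series come first. Note that $v(a)\ge\min(a^2,1)$, because $X\ge1$.

**LEMMA 1.** *For every $a>0$ we have $I(s(a))=v(a)$. If $s(A)=u$ and $0<a\le A$, then*
$$\int_0^Av(b)\,b^{-2}\,db\le2u, \tag{12}$$
$$2\big(au-r(a)\big)=v(a)+\frac aA\,I(u)+a\int_a^Av(b)\,b^{-2}\,db. \tag{13}$$

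**PROOF.** The value $\min(aX,1)$ minimizes $g^2-2aXg$ over $0\le g\le1$. Hence every function $g$ with values in $[0,1]$ satisfies
$$Eg(X)^2\ge v(a)+2a\big(EXg(X)-s(a)\big).$$
This gives $I(s(a))\ge v(a)$, and $g(X)=\min(aX,1)$ attains equality.

Next, $\int_0^a\min(b^2x^2,1)b^{-2}\,db$ equals $ax^2$ if $ax\le1$, and equals $2x-1/a$ otherwise. Taking expectations,
$$\int_0^av(b)\,b^{-2}\,db=\frac{v(a)+2r(a)}a .$$
At $a=A$ the right side is $2u-I(u)/A$, which gives (12). Subtracting the formula at $a$ from the formula at $A$ gives (13). ∎

**LEMMA 2.** *Let $t_{n,k}\ge0$ be bounded, with $\sum_nt_{n,k}=\infty$ for each $k\ge1$. Then there is a sequence $k(n)\uparrow\infty$ such that*
$$\sum_nt_{n,k(n)}=\infty,\qquad\sum_n2^{-k(n)}t_{n,k(n)}<\infty.$$

**PROOF.** Divide the positive integers into consecutive blocks, ending the $k$th block as soon as the sum of $t_{n,k}$ over it reaches 1. That sum is at most $1+\sup t_{n,k}$. Put $k(n)=k$ on the $k$th block. ∎

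**PROOF OF THEOREM 1.** We first modify the minimizer in (5) to leave room for centering. Fix $n$, write $c=c_n$ and $g=\min(A_nX,1)$, and set
$$\kappa=\frac{\mu-3c}2,\qquad q=\frac{cEg}{\kappa+cEg},\qquad h_n(X)=(1-q)g+\frac q2 .$$
Since $\mu\ge1$ and $c\le1/5$, we have $\kappa\ge c$. Thus $0<q<1$, $q\le Eg$, and $0<h_n<1$. From $EXg=c$ we obtain
$$E[(X-c)h_n(X)]=c-cEg+q(\kappa+cEg)=c. \tag{14}$$
From $h_n\le g+\frac12Eg$ and Lemma 1 we obtain
$$Eh_n(X)^2\le\tfrac94I(c_n). \tag{15}$$

Given $m$, put $w_n(x)=m_n(x)/(c_n\sigma(x))\in[-1,1]$. Define $H_n(\cdot\mid x)$ to be the law of
$$y_n=\sigma(x)\,S_n\,(X_n-c_n), \tag{16}$$
where $X_n$ is distributed as $X$ and
$$P\{S_n=\pm1\mid X_n\}=\tfrac12\big(1\pm w_n(x)h_n(X_n)\big).$$
By (14), the mean of $y_n$ is $\sigma(x)w_n(x)c_n=m_n(x)$. Also
$$|y_n-m_n(x)|\le\sigma(x)(X_n-c_n)+c_n\sigma(x)=\sigma(x)X_n,$$
so (2) holds.

Now fix a procedure and work on the space of sequences $(U,S_1,X_1,S_2,X_2,\dots)$. The procedure and (16) express all the $x_n$ and $y_n$ as functions on this space, and these functions do not depend on $m$. It is therefore enough to compare the measures $P_m$ on this space.

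Under $P_0$, which corresponds to $m\equiv0$, the coordinates are independent and the signs are fair. On the coordinates up to time $n$, the density of $P_m$ with respect to $P_0$ is
$$L_n=\prod_{k\le n}(1+\Delta_k),\qquad\Delta_k=w_k(x_k)S_kh_k(X_k).$$
Under $P_0$ the $\Delta_k$ are martingale differences. They satisfy $|\Delta_k|<1$, and by (15) their conditional variances are at most $\frac94I(c_k)$. Hence
$$E_0L_n^2\le\exp\Big(\tfrac94\sum_kI(c_k)\Big)<\infty.$$
So $L_n$ converges almost surely and in $L^2(P_0)$, and its limit is $dP_m/dP_0$.

Both $\sum\Delta_k$ and $\sum\Delta_k^2$ converge $P_0$-almost surely, and every factor $1+\Delta_k$ is positive. The limit is therefore positive almost surely. Thus each $P_m$ is equivalent to $P_0$. ∎

The convergence proofs use the following case of the theorem of Robbins and Siegmund [14]. Let $z_n$ and $\chi_n$ be finite, nonnegative and adapted. Suppose that
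$$E\{z_{n+1}\mid\mathcal F_n\}\le z_n+\beta_n(1+z_n)-\chi_n$$
for summable constants $\beta_n\ge0$. Then almost surely $z_n$ has a finite limit and $\sum\chi_n<\infty$.

For $\delta>0$ we write $d(x)=(|x-\theta|-2\delta)^+$ and $d_n=d(x_n)$. The derivative of $d^2$ is 2-Lipschitz, so
$$d(x+t)^2\le d(x)^2+2\operatorname{sgn}(x-\theta)\,d(x)\,t+t^2. \tag{17}$$
To prove $x_n\to\theta$ it suffices to prove $d_n\to0$ almost surely for each $\delta$.

**PROOF OF THEOREM 2.** Write $I_n=I(c_n)$. The Abel–Dini theorem gives $\sum\gamma_nI_n=\infty$ and $\sum\gamma_n^2I_n<\infty$. Also $\gamma_n\to0$. Fix $\delta$, and take $n$ so large that (4) applies and $2\gamma_n\le\delta$.

Condition on $\mathcal F_n$. Put $u=m_n(x_n)/\sigma(x_n)$, $\zeta=\xi_n/\sigma(x_n)$ and $Y=\varphi(A_nu+A_n\zeta)$. By (2),
$$\operatorname{Var}Y\le E\big(Y-\varphi(A_nu)\big)^2\le E\min(A_n^2\zeta^2,16)\le16I_n.$$
Suppose $x_n\ge\theta+\delta$, so that $u\ge c_n$. The function $\varphi$ is nondecreasing, $\varphi(z)\ge z-(z-2)^+$, and $A_nc_n\le1$. Therefore
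$$EY\ge A_nc_n-E(A_n\zeta-1)^+\ge A_nc_n-r(A_n)=I_n. \tag{18}$$
In the same way, $EY\le-I_n$ if $x_n\le\theta-\delta$.

Let $\tilde x=x_n-\gamma_nEY$, so that $|\tilde x-x_n|\le\delta$. If $|x_n-\theta|<\delta$, then $d(\tilde x)=0$. Otherwise the move from $x_n$ to $\tilde x$ is toward $\theta$, has length at least $\gamma_nI_n$, and does not pass $\theta$. In both cases $d(\tilde x)\le(d_n-\gamma_nI_n)^+$. Applying (17) at $\tilde x$ gives
$$E\{d_{n+1}^2\mid\mathcal F_n\}\le d_n^2-d_n\min(d_n,\gamma_nI_n)+16\gamma_n^2I_n.$$
So almost surely $d_n$ converges and $\sum d_n\min(d_n,\gamma_nI_n)<\infty$. Since $\sum\gamma_nI_n=\infty$, the limit is zero. ∎

Theorem 3 and Corollary 2 need a criterion for (1). It rests on the idea, used in [5], of setting the drift against the bias of the truncated errors.

**LEMMA 3.** *Assume (2) and (3). Let $a_n>0$ with $\sum v(a_n)<\infty$, let $\rho_n\ge0$ be summable, and put*
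$$e_n(x)=a_n\operatorname{sgn}(x-\theta)\,\frac{m_n(x)}{\sigma(x)}-r(a_n)+\rho_n.$$
*Suppose that, for each $\delta>0$, $e_n\ge0$ on $\{|x-\theta|\ge\delta\}$ for all large $n$. Suppose also that $\sum_n\inf_Je_n=\infty$ for each compact interval $J$ not containing $\theta$. Then the process (1) converges to $\theta$ almost surely.*

**PROOF.** We have $a_n\to0$, and $a_n^2\le v(a_n)$ for large $n$. Let $\eta_n$ be $a_n\xi_n/\sigma(x_n)$ clipped to $[-1,1]$. Since $\xi_n$ is conditionally centered, (2) gives
$$|E\{\eta_n\mid\mathcal F_n\}|\le r(a_n),\qquad E\{\eta_n^2\mid\mathcal F_n\}\le v(a_n).$$
In particular $\sum\eta_n^2<\infty$, and so $\eta_n\to0$, almost surely.

Fix $\delta$ and put $x'_{n+1}=x_n-a_nm_n(x_n)-\sigma(x_n)\eta_n$. This equals $x_{n+1}$ when $|\eta_n|<1$. Both $|m_n(x_n)|$ and $\sigma(x_n)$ are at most $C(1+d_n)$. For large $n$ we have $d_ne_n(x_n)\ge0$, and (17) yields
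$$\begin{aligned}E\{d(x'_{n+1})^2\mid\mathcal F_n\}&\le d_n^2-2d_n\sigma(x_n)\big(e_n(x_n)-\rho_n\big)+Cv(a_n)(1+d_n^2)\\&\le d_n^2+C\big(v(a_n)+\rho_n\big)(1+d_n^2)-2d_ne_n(x_n).\end{aligned}$$

Take $N$ large. For $n\ge N$ let $D_n=\{|\eta_k|<1\text{ for }N\le k<n\}$ and $z_n=d_n^2\,1_{D_n}$. Then $D_n\in\mathcal F_n$ and $z_{n+1}\le d(x'_{n+1})^2\,1_{D_n}$. By the Robbins–Siegmund theorem, almost surely on $\bigcap_nD_n$ the sequence $d_n$ has a finite limit and $\sum d_ne_n(x_n)<\infty$. The probability of $\bigcap_nD_n$ tends to 1 as $N\to\infty$, so both conclusions hold almost surely.

It follows that $x_n$ is bounded and that $x_{n+1}-x_n\to0$. If $\lim d_n>0$, then $x_n$ converges to a point other than $\theta$. It then lies eventually in a compact interval $J$ not containing $\theta$, and $\sum d_ne_n(x_n)=\infty$. This is a contradiction. ∎

**PROOF OF THEOREM 3.** (a) For $k\ge1$ put $K=2^k$. For each $n$ there is a number $a_{n,k}\in[e^{-2K}A_n,A_n]$ with
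$$v(a_{n,k})\le a_{n,k}c_n/K. \tag{19}$$
Otherwise the integral of $v(b)b^{-2}$ over this interval would exceed $(c_n/K)\cdot2K=2c_n$, contrary to (12).

Let $t_{n,k}=a_{n,k}c_n\le1$. Since $A_nc_n\ge v(A_n)=I(c_n)$, we have $t_{n,k}\ge e^{-2K}I(c_n)$, so Lemma 2 applies. By that lemma and (19), the gains $a_n=a_{n,k(n)}$ satisfy
$$\sum a_nc_n=\infty,\qquad\sum v(a_n)<\infty.$$
Since $a_n\le A_n$, (13) gives $r(a_n)\le a_nc_n$.

Take a model in $\mathcal M(\lambda c)$ and let $\rho_n=0$. For $|x-\theta|\ge\delta$ and large $n$ we have $e_n(x)\ge(\lambda-1)a_nc_n$. Lemma 3 gives the result.

(b) Now take $a_{n,k}=e^{-2BK}A_n$ and $t_{n,k}=a_{n,k}c_n-r(a_{n,k})\le1$. The second term on the right of (13) gives
$$t_{n,k}\ge\tfrac12e^{-2BK}I(c_n).$$
The third term and (8) give
$$t_{n,k}\ge\frac{v(a_{n,k})}{2B}\log\frac{A_n}{a_{n,k}}=Kv(a_{n,k}).$$
Lemma 2 thus yields gains with $\sum v(a_n)<\infty$ and $\sum(a_nc_n-r(a_n))=\infty$, the latter series having positive terms. For a model in $\mathcal M(c)$ and $\rho_n=0$, we have $e_n(x)\ge a_nc_n-r(a_n)$ when $|x-\theta|\ge\delta$ and $n$ is large. Lemma 3 applies again. ∎

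**PROOF OF THE COROLLARIES.** Corollary 1 follows from Theorem 2 and the remark after Theorem 1.

In Corollary 2, the series in (i) is $\sum a_ns(a_n)=\sum(v(a_n)+r(a_n))$. If it converges, apply Lemma 3 with $\rho_n=r(a_n)$ and $\sigma(x)=1+|x-\theta|$. This gives (ii), and (ii) implies (iii).

Suppose (i) fails, and put $t_{n,k}=a_ns(2^{-k}a_n)$. These numbers are bounded, and $t_{n,k}\ge2^{-k}a_ns(a_n)$ by concavity. Take $k(n)$ from Lemma 2 and let $c_n=s(2^{-k(n)}a_n)$. Then $c_n\to0$ and $\sum a_nc_n=\infty$, while
$$\sum I(c_n)=\sum v(2^{-k(n)}a_n)\le\sum2^{-k(n)}a_nc_n<\infty.$$
Change finitely many $c_n$ so that all are at most $1/5$. Apply Theorem 1 with $\sigma\equiv1$ and $m_n(x)=c_n\tanh(x-\theta)$. The resulting models lie in $\mathcal G(a)$ and give equivalent laws for all $\theta$. Hence (iii) fails.

The last assertion holds because $\sum_n\min(x^2/n^2,x/n)\asymp x(1+\log x)$ for $x\ge1$. ∎

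## 5. Remarks on sharpness

For irregular tails there are boundary cases in which (7) succeeds and no deterministic choice of gains in (1) does.

**THEOREM 4.** *Let $\sigma\equiv1$. There are an integrable $X\ge1$, a nonincreasing sequence $c$ with $\sum I(c_n)=\infty$, and models in $\mathcal M(c)$ indexed by their root $\theta$, with the following property. For every $x_1$ and all constants $a_n\ge0$, the process (1) satisfies $P_\theta\{x_n\to\theta\}\to0$ as $|\theta|\to\infty$.*

**PROOF.** Put $T_k=8^{k^2}$ and $\pi_k=4^{-k}/T_k$. For $k\ge5$ and $0\le j\le k$, let $X$ take the value $4^jT_k$ with probability $2^{-j}\pi_k$. Call these values the $k$th group; each group lies below the next. Put the remaining mass at 1.

The $k$th group contributes less than $2^{1-k}$ to $EX$. Hence
$$R_k:=E[X;X\ge T_k]<2^{2-k}\le1/8,\qquad\mu\le2.$$
Let $c$ consist of $1/\pi_5$ terms equal to $R_5$, then $1/\pi_6$ terms equal to $R_6$, and so on.

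*Divergence of $\sum I(c_n)$.* Let $0\le g\le1$ and $EXg(X)\ge R_k$. If $g(T_k)\ge\frac12$, then $Eg(X)^2\ge\pi_k/4$. Otherwise
$$E[Xg(X);X<T_k]\ge E[X(1-g(X));X\ge T_k]\ge T_k\pi_k/2.$$
Also $E[X^2;X<T_k]\le\mu\,4^{k-1}T_{k-1}\le T_k^2\pi_k$. The Cauchy–Schwarz inequality then gives $Eg(X)^2\ge\pi_k/4$ in this case too. So every block of $c$ contributes at least $1/4$ to $\sum I(c_n)$.

*A bound on the net drift.* We claim that for all $a\ge0$ and $k\ge5$,
$$aR_k-r(a)\le5P\{aX\ge1\}+2^{2-k}\pi_k. \tag{20}$$
The left side is at most
$$E[\min(aX,1);X\ge T_k]\le P\{aX\ge1\}+aE[X;\,X\ge T_k,\ aX<1].$$
Consider the last term group by group. If $aX<1$ throughout group $l\ge k$, then $a<4^{-l}/T_l$, and the group contributes at most $2^{1-l}\pi_l$. These contributions total at most $2^{2-k}\pi_k$.

At most one group, say the $l$th, contains both values with $aX<1$ and values with $aX\ge1$. Let $j$ be the first index with $a4^jT_l\ge1$. Then $a<4^{1-j}/T_l$, so this group contributes at most $4\cdot2^{-j}\pi_l\le4P\{aX\ge1\}$. This proves (20).

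*The models.* Let $X_n$ be independent copies of $X$, and put $\kappa=R_5/P\{X=1\}\in(0,1)$. Let $\zeta_n=X_n$ if $X_n>1$, and $\zeta_n=-\kappa$ otherwise. Then $E\zeta_n=0$ and $|\zeta_n|\le X_n$. So
$$y_n=\operatorname{sgn}(x_n-\theta)(c_n+\zeta_n)$$
defines a model in $\mathcal M(c)$. For this model, (1) gives
$$|x_{n+1}-\theta|\ge|x_n-\theta|-a_n(c_n+\zeta_n). \tag{21}$$

Suppose first that $\sum P\{a_nX\ge1\}=\infty$. Then almost surely $a_nX_n\ge1$ infinitely often. For large $n$ we have $|y_n|\ge\kappa X_n/2$. So the steps of (1) do not tend to zero, and $x_n$ diverges almost surely.

Suppose instead that $\sum P\{a_nX\ge1\}<\infty$. Then $a_n<1$ eventually. The variables
$$Z_n=a_nc_n+\min(a_n\zeta_n,1)$$
are independent and uniformly bounded, and almost surely $Z_n=a_n(c_n+\zeta_n)$ for all large $n$. When $a_n<1$ we have $EZ_n=a_nc_n-r(a_n)$. By (20) and the choice of block lengths, $\sum(EZ_n)^+<\infty$.

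A martingale with bounded increments almost surely does not tend to $+\infty$. Applying this to the partial sums of $Z_n-EZ_n$, we find that
$$W=\liminf_n\sum_{k\le n}a_k(c_k+\zeta_k)<\infty\quad\text{almost surely}.$$
The law of $W$ does not depend on $\theta$. By (21),
$$P_\theta\{x_n\to\theta\}\le P\{W\ge|x_1-\theta|\},$$
and the right side tends to zero as $|\theta|\to\infty$. ∎

We turn next to the second hypothesis of Goodsell and Hanson, their condition (9). It replaces $L\log L$ by the requirement that, away from the root and for large $n$,
$$\sup_{t\ge t_0}\big|E\{\xi_n1_{\{|\xi_n|\le t/a_n\}}\mid x_n=x\}\big|\le(1-\varepsilon)|m_n(x)| \tag{22}$$
for some $t_0>0$ and $\varepsilon>0$. No procedure can manage with $\varepsilon=0$.

Indeed, let $EX\log X=\infty$, $a_n=1/n$, and $c_n=E[X;X>n]$ for large $n$. Then $\sum a_nc_n=\infty$. Taking $g$ to be an indicator in (5) gives $I(c_n)\le P\{X>n\}$, which is summable. Consider the models of Theorem 1 with $\sigma\equiv1$ and $m_n(x)=c_n\operatorname{sgn}(x-\theta)$. They belong to $\mathcal G(a)$. Their errors are centered and satisfy (2), so the left side of (22) with $t_0=1$ is at most $E[X;X>n]=|m_n(x)|$. Yet every procedure is weakly consistent for at most one of these models.

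Theorem 1 uses the freedom, allowed in [2] and [5], to let the error law vary with $n$ and $x$. We make no such claim for identically distributed errors. It also uses asymmetry. If the errors are conditionally symmetric, then $\sum c_n^2=\infty$ is sufficient whatever $F$ may be. To see this, replace $A_n$ in (7) by a constant $A>0$ with $P\{AX\le1\}\ge\frac12$, and take $\gamma_n=c_n/(1+\sum_{k\le n}c_k^2)$. In place of (18) one has
$$EY\ge E[\varphi(Ac_n+A\zeta)-\varphi(A\zeta)]\ge Ac_n/2,$$
while $\operatorname{Var}Y\le4$. Since $\sum\gamma_nc_n=\infty$ and $\sum\gamma_n^2<\infty$, the proof of Theorem 2 goes through.

Finally, some condition like $X\ge1$ is needed. If $P\{X=0\}>\frac12$, then $y_n=m_n(x_n)$ with probability at least $P\{X=0\}$, and the signs of the observations locate the root however small the $c_n$ are. Replacing $X$ by $\max(X,1)$ does not affect the moment conditions of [5].
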